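\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pos}{\mathsf{x}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\begin{document}
\title{Contractive Langevin samplers beyond gradient drifts:\\
near-optimal dependence on the condition number}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study sampling from the invariant law of a Langevin equation on $\R^d$ whose drift is
$m$-strongly monotone and $M$-Lipschitz, but need not be a gradient. We determine how the
number of drift evaluations depends on $\kappa=M/m$. A contractive collocation scheme driven
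by mollified noise reaches $2$-Wasserstein error $\eps\sqrt{d/m}$ with
$\tilde{\mathcal O}(\kappa/\eps^2)$ evaluations, with no further smoothness. This holds for
the overdamped equation, and for the position marginal of the kinetic equation with friction
at least $3M/\sqrt m$. In the overdamped case, $\tilde{\mathcal O}(\kappa d/\eps^2)$
evaluations give total variation error $\eps$. Conversely, for large $\kappa$ and every
$d\ge\log^3\kappa$, any randomized algorithm for the overdamped problem needs
$\kappa/\operatorname{polylog}\kappa$ evaluations to reach total variation error $1/25$, or
Wasserstein error $\sqrt{d/m}/\log^2\kappa$. When $\log\kappa$ is a small multiple of $d$,
constant accuracy requires exponentially many evaluations, in contrast with log-concave
sampling.
\end{abstract}

\section{Introduction}
Let $h\colon\R^d\to\R^d$ be a strongly monotone vector field. We wish to sample from the
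invariant law of the overdamped Langevin equation
\begin{equation}\label{eq:over}
dX_t=-h(X_t)\,dt+\sqrt2\,dB_t,
\end{equation}
or from the position marginal of the invariant law of the kinetic equation
\begin{equation}\label{eq:kin}
d\theta_t=V_t\,dt,\qquad dV_t=-(\gamma V_t+h(\theta_t))\,dt+\sqrt{2\gamma}\,dB_t .
\end{equation}
When $h$ is a gradient, this is log-concave sampling. Otherwise the target is a
non-equilibrium steady state, whose density is in general unknown even up to normalization.
Such drifts describe, for instance, noisy gradient play in monotone games. They also arise
when a superlinear gradient is tamed.

Lytras and Mertikopoulos \cite{LM} replace a superlinear gradient by a field that is
$m$-strongly monotone and $M$-Lipschitz, but is in general no longer a gradient. They show
that two discretizations of \eqref{eq:kin} remain contractive for such fields and satisfy
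log-Sobolev inequalities. The loss of the potential is costly. With $\kappa=M/m$, their
contraction rates per step are of order at most $\kappa^{-2}$ for the exponential scheme and
$\kappa^{-4}$ for OBABO. For gradient drifts, by comparison, the Euler scheme has complexity
linear in $\kappa$ \cite{DMM}, and random walks on the potential have complexity polynomial
in $d$ and $\log\kappa$ \cite{LV}.

The difficulty is rotation. A monotone flow can make about $\kappa$ revolutions before it
relaxes, and numerical errors accumulate over all of them. For $h(x)=(1+i\omega)x$ on
$\mathbb C$, the Euler scheme is stable only with steps smaller than $2/(1+\omega^2)$. The
usual way to follow many revolutions is to raise the order of the integrator, but the usual
analysis then needs many derivatives of $h$. This leads to two questions:
\begin{itemize}
\item Do monotonicity and Lipschitz continuity alone allow a contractive sampler whose cost
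is linear in $\kappa$?
\item Can some algorithm do better, at the price of a polynomial factor in the dimension, as
in the gradient case?
\end{itemize}
Up to logarithms, the answers are yes and no. Our contributions are the following.
\begin{enumerate}
\item \textbf{Mollification in time.} Averaging a trajectory in time gives an analytic curve
that satisfies the monotonicity inequality up to a small defect. The fast rotation cancels
from the mean defect. High-order integrators can therefore be used with a nonsmooth drift.

\item \textbf{Contraction and log-Sobolev inequality.} The resulting implicit scheme is
pathwise contractive. Its iterates satisfy a log-Sobolev inequality with constant $64/m$.

\item \textbf{Guarantees in Wasserstein distance.} For Lipschitz drifts, error
$\eps\sqrt{d/m}$ costs $\tilde{\mathcal O}(\kappa/\eps^2)$ evaluations of $h$. This covers
\eqref{eq:over}, and \eqref{eq:kin} under the friction condition $\gamma^2\ge9M^2/m$ of
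\cite{LM}. For \eqref{eq:over}, the bound on the number of implicit steps extends to drifts
with polynomially growing Lipschitz constant, with $M$ replaced by an average slope under the
target.

\item \textbf{Guarantees in total variation.} For \eqref{eq:over} with Lipschitz drift,
error $\eps$ costs $\tilde{\mathcal O}(\kappa d/\eps^2)$ evaluations.

\item \textbf{A matching lower bound in $\kappa$.} For fixed $\delta\in(0,1/2]$ and large
$\kappa$, a small constant accuracy for \eqref{eq:over} requires $\kappa^{1-\delta}$
evaluations, already in dimension $\mathcal O(\delta^{-2}\log\kappa)$. The Wasserstein
statement also holds for \eqref{eq:kin} when $\gamma$ exceeds a large multiple of
$\delta^{-2}M/\sqrt m$.
\end{enumerate}

\noindent\textbf{Notation.}
We write $|\cdot|$ for the Euclidean norm, $\|Y\|=(\E|Y|^2)^{1/2}$, and $\mathcal L(Y)$ for
the law of $Y$. The Wasserstein distances are $W_1$ and $W_2$, and
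$\TV(\nu,\nu')=\sup_A|\nu(A)-\nu'(A)|$. The letters $c,C$ denote positive absolute constants
that may change from line to line, and $\tilde{\mathcal O}$ hides logarithmic factors. The
centred Gaussian density on $\R$ with variance $\sigma^2$ is $k_\sigma$. Cost always means
the number of evaluations of $h$.

\section{Preliminaries}
\subsection{Assumptions}
The first two assumptions hold throughout. The third is used only where stated.
\begin{assumption}[strong monotonicity]\label{A1}
For some $m>0$ and all $x,y\in\R^d$,
\[D(x,y):=\ip{h(x)-h(y)}{x-y}\ge m|x-y|^2 .\]
\end{assumption}
\begin{assumption}[local Lipschitz continuity]\label{A2}
For some $L>0$, $l\ge0$ and all $x,y$, we have $|h(x)-h(y)|\le L(1+|x|+|y|)^l|x-y|$.
\end{assumption}
\begin{assumption}[global Lipschitz continuity]\label{A3}
The field $h$ is $M$-Lipschitz. We then put $\kappa=M/m\ge1$.
\end{assumption}
The unique zero $x^*$ of $h$ satisfies $|x^*|\le|h(0)|/m$. We set
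\[\alpha=m/4,\qquad R=|h(0)|/m+2\sqrt{d/m}.\]

\subsection{A common form for the two equations}
We write both equations as
\begin{equation}\label{eq:Z}
dZ_t=-b(Z_t)\,dt+\Gamma\,dB_t,\qquad X_t=\pos(Z_t).
\end{equation}
\emph{Case (O)} is \eqref{eq:over}. Here $b=h$, $\Gamma=\sqrt2\,I_d$ and $\pos(z)=z$.

\emph{Case (K)} is \eqref{eq:kin}, always under Assumption \ref{A3} and with
$\gamma^2\ge9M^2/m$. Put $X_t=\theta_{\gamma t}$, $P_t=V_{\gamma t}/\gamma$ and
$Z_t=(X_t+P_t,P_t)$. With a rescaled Brownian motion, \eqref{eq:Z} holds for $z=(u,p)$ with
\[
\pos(z)=u-p,\qquad b(z)=\big(h(u-p),\,h(u-p)+\gamma^2p\big),\qquad \Gamma y=\sqrt2\,(y,y).
\]
Up to a constant factor, $|z|$ is the norm used for the exponential scheme in \cite{LM}.

In both cases $|\Gamma y|\le2|y|$ and $|\pos(z)|\le\sqrt2|z|$. In case (K), for
$z=(x+p,p)$ and any $r\ge|x|$,
\begin{equation}\label{eq:young}
mr^2-2Mr|p|+\gamma^2|p|^2\ \ge\ \tfrac23\big(mr^2+\gamma^2|p|^2\big)\ \ge\ 2\alpha|z|^2 .
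\end{equation}
The first step is Young's inequality. The second uses $\gamma^2\ge9m$ and
$|z|^2\le\frac43|x|^2+5|p|^2$. Thus $b$ is $2\alpha$-strongly monotone in both cases.

It follows in the standard way that \eqref{eq:Z}, driven by a two-sided Brownian motion, has
a unique stationary solution. It is the limit of solutions started at times tending to
$-\infty$, and it has moments of all orders. Our \emph{target} is $\mu=\mathcal L(X_0)$ for
this solution. If $z^*$ is the zero of $b$, It\^o's formula gives
$\E\ip{b(Z_t)}{Z_t-z^*}\le2d$. Hence
\begin{equation}\label{eq:mom}
\|Z_t\|\le R,\qquad\text{and in case (K)}\qquad \|P_t\|^2\le3d/\gamma^2 .
\end{equation}
The \emph{average slope} of $h$ is
\[
\bar L=\frac1d\sum_{i=1}^d\int|\nabla h_i|\,d\mu,\qquad
|\nabla h_i|(x)=\limsup_{y\to x}\frac{|h_i(y)-h_i(x)|}{|y-x|}.
\]
We have $m\le\bar L<\infty$, and $\bar L\le M$ under Assumption \ref{A3}.

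\subsection{The collocation scheme}
Fix a stepsize $0<\lambda\le1/m$ and an integer $q\ge1$, and write $k=k_\lambda$ and
$t_n=n\lambda$. Let $c_i$ and $\omega_i$, $1\le i\le q$, be the Gauss--Legendre nodes and
weights on $[0,1]$. The weights are positive and sum to one, and the rule is exact up to
degree $2q-1$. Put $s_i=c_i\lambda$. Let $\mathcal E_q$ be the space of functions
$e^{-\alpha s}Q(s)$, where $Q$ is a vector-valued polynomial of degree at most $q$.

\begin{definition}\label{def:scheme}
Given a forcing $F$ and a state $z_n$, let $Y\in\mathcal E_q$ solve
\begin{equation}\label{eq:scheme}
Y(0)=z_n,\qquad Y'(s_i)=-b(Y(s_i))+F(t_n+s_i),\quad 1\le i\le q .
\end{equation}
Set $z_{n+1}=Y(\lambda)$. The output after $n$ steps is $x_n=\pos(z_n)$. Unless stated
otherwise, the forcing is the mollified noise
\begin{equation}\label{eq:noise}
F(t)=\Gamma\xi_t,\qquad \xi_t=\int_\R k(t-s)\,dB_s .
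\end{equation}
\end{definition}
Only the values of $\xi$ at the nodes are needed. They form a centred Gaussian vector with
$\E\,\xi_t\xi_s^\top=k_{\sqrt2\lambda}(t-s)I_d$, which can be drawn in advance. Since these
values are correlated, $(z_n)$ is not a Markov chain.

\section{Mollification in time}
Let $(Z_t)_{t\in\R}$ be any continuous process for which $\|Z_t\|$ and $\|b(Z_t)\|$ are
bounded. Put $X_t=\pos(Z_t)$ and $H_t=h(X_t)$. A tilde denotes convolution in time with $k$,
and $\tilde b=k*b(Z)$. The curve $\tilde Z$ is smooth, but $\tilde b_t$ need not be close to
$b(\tilde Z_t)$. We never compare these two vectors. We use the following substitute.

\begin{lemma}\label{lem:defect}
Define the defect
\[\mathcal D_t=\frac12\iint k(t-s)k(t-s')\,D(X_s,X_{s'})\,ds\,ds'\ \ge0 .\]
For each $t$, almost surely and simultaneously for all $z$,
\[\ip{b(z)-\tilde b_t}{z-\tilde Z_t}\ \ge\ 2\alpha|z-\tilde Z_t|^2-\mathcal D_t .\]
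\end{lemma}

The bound $D(x,y)\le M|x-y|^2$ is too crude to control the defect. During a time $1/M$, a
rotating trajectory travels a distance of order $\sqrt{d/m}$, so this bound is of order
$\kappa d$. The next lemma gives order $d$.

\begin{lemma}\label{lem:diss}
The stationary solution of \eqref{eq:Z} satisfies
\[\E\,D(X_t,X_s)\le9d\bar L\,|t-s|\qquad\text{for all }s,t.\]
Consequently $\E\mathcal D_t\le6d\bar L\lambda$ and
$\|\tilde X_t-X_t\|^2\le9d\bar L\lambda/m$.
\end{lemma}
Both lemmas are proved in Section \ref{sec:proofs}.

\section{Main results}
\subsection{Results for the collocation scheme}
The first two theorems concern the exact solution of the implicit equations. In case (O) they
do not require Assumption \ref{A3}.

\begin{theorem}\label{th:contr}
In cases (O) and (K), equation \eqref{eq:scheme} has a unique solution. Two runs with the
same forcing satisfy
\[|z_{n+1}-z'_{n+1}|\le e^{-m\lambda/4}|z_n-z'_n| .\]
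For deterministic $z_0$ and the forcing \eqref{eq:noise}, the law $\nu$ of any $x_n$ satisfies
$\operatorname{Ent}_\nu(f^2)\le\frac{64}{m}\int|\nabla f|^2d\nu$ for all smooth bounded $f$.
\end{theorem}

\begin{theorem}\label{th:W}
In cases (O) and (K), the scheme started at $z_0=0$ satisfies
\[
W_2(\mathcal L(x_n),\mu)\le C\Big(Re^{-mn\lambda/4}
+\sqrt{\bar L\lambda}\,\sqrt{d/m}+\frac{R\,2^{-q}}{m\lambda}\Big).
\]
\end{theorem}
Thus error $\eps\sqrt{d/m}$ takes $\tilde{\mathcal O}(\bar L/(m\eps^2))$ implicit steps, with
logarithmic $q$. For Lipschitz drifts, fixed-point iteration turns the scheme into an
explicit algorithm.

\begin{theorem}\label{th:cost}
Suppose that Assumption \ref{A3} holds, and that $m$ and $M$ are known. For $0<\eps\le1/2$,
put $\ell=\log\big(\frac{\kappa}{\eps}\big(2+\frac{|h(0)|}{\sqrt{md}}\big)\big)$.
\begin{enumerate}
\item[(a)] In cases (O) and (K), an algorithm that evaluates $h$ at most
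$C\kappa\,\eps^{-2}\ell^3$ times returns $x$ with $W_2(\mathcal L(x),\mu)\le\eps\sqrt{d/m}$.
\item[(b)] In case (O), an algorithm that evaluates $h$ at most
$C\kappa d\,\eps^{-2}(\ell+\log d)^5$ times returns $x$ with $\TV(\mathcal L(x),\mu)\le\eps$.
\end{enumerate}
\end{theorem}

\subsection{A lower bound for all algorithms}
An algorithm may be randomized, may choose its queries adaptively, and may do arbitrary
computations between them. Let $\mathcal H$ be the class of fields on $\R^d$ that satisfy
Assumptions \ref{A1} and \ref{A3} with given $m,M$, and have $h(0)=0$.

\begin{theorem}\label{th:lower}
There is an absolute constant $C_0$ with the following property. Suppose that
\[
0<\delta\le\tfrac12,\qquad \kappa\ge C_0,\qquad \kappa^\delta\ge(\log\kappa)^{C_0},\qquad
d\ge C_0\delta^{-2}\log\kappa .
\]
Let $x$ be the output of an algorithm that evaluates $h$ at most $\kappa^{1-\delta}$ times.
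In case (O),
\[
\sup_{h\in\mathcal H}\TV(\mathcal L(x),\mu)>\frac1{25},\qquad
\sup_{h\in\mathcal H}W_2(\mathcal L(x),\mu)>\frac{\delta^2}{C_0}\sqrt{d/m}.
\]
In case (K) with $\gamma\ge8C_0\delta^{-2}M/\sqrt m$, the second inequality holds with its
right side halved.
\end{theorem}

Take $\kappa$ large and $\delta=C_0\log\log\kappa/\log\kappa$. Theorems \ref{th:cost} and
\ref{th:lower} then show that, in case (O) and in every dimension $d\ge\log^3\kappa$, the
complexity of reaching Wasserstein error $\sqrt{d/m}/\log^2\kappa$ on $\mathcal H$ is
$\kappa$, up to powers of $\log\kappa$. Taking $\delta$ fixed instead rules out any
complexity bound of the form $\kappa^{\beta}\operatorname{poly}(d,1/\eps)$ with $\beta<1$.
Finally, $\delta=1/2$ and $\kappa=e^{d/(4C_0)}$ give a lower bound $e^{cd}$ at constant
accuracy for large $d$.

\subsection{Comparison with related literature}
The closest work is \cite{LM}, whose taming builds on \cite{JS}. Its tamed drift satisfies
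Assumptions \ref{A1} and \ref{A3}, so Theorem \ref{th:cost} applies to the tamed dynamics.
Other analyses that allow non-gradient drifts include \cite{MMS} for the Euler scheme,
\cite{LN} for tamed and randomized schemes, and \cite{pEuler} for the polygonal scheme. We
know of no earlier bound for this class that is nearly linear in $\kappa$.

The gain is in $\kappa$. Our dependence $\eps^{-2}$ on the accuracy is worse than the
$\eps^{-1}$ of \cite{LM}. We do not claim that it is optimal, nor that the factor $d$ in
Theorem \ref{th:cost}(b) is.

For gradient drifts, $\tilde{\mathcal O}(\kappa d/\eps^2)$ is the total variation complexity
proved for the Euler scheme in \cite{DMM}, by an argument that uses the potential. In that
setting, the dependence on $\kappa$ can be lowered to $\sqrt\kappa$ \cite{LL}, or to powers of
$\log\kappa$ given values of the potential \cite{LV}, with a polynomial cost in $d$.
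Theorem \ref{th:lower} shows that neither improvement extends to monotone drifts. It also
separates sampling from finding $x^*$, which takes $\tilde{\mathcal O}(\kappa)$ extragradient
steps \cite{Tseng} but can also be done by the ellipsoid method \cite{Luthi}. The lower
bounds for Gaussian targets in \cite{CDLLN} do not exceed $d$. The exponential lower bounds
of \cite{HZ} use non-convex potentials, whereas our hard instances contract at rate $m$.

Several of our tools are classical. Lemma \ref{lem:defect} is a form of the transportation
formula for enlargements of monotone operators \cite{BSS}. Contractivity of Gauss collocation
is due to Butcher \cite{Butcher}, and the integrating factor to Lawson \cite{Lawson}. Error
bounds that involve only the smoothness of a solution are the subject of B-convergence
\cite{FSU}, and smoothing the noise goes back to \cite{WZ}. Our passage to total variation
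uses the coupling of \cite{ATW}, in the spirit of \cite{AC}. Hiding a random direction from
an oracle is a standard device \cite{NY}. What we add is the defect estimate, its use to
apply B-convergence to nonsmooth equations, and the use of fast rotation to make the dynamics
find a direction that queries cannot.

\section{Proof strategy}
\subsection{Upper bounds}
We compare the scheme with the mollified trajectory $\tilde Z$. Polynomials of degree $q$
approximate this curve on one step with relative error of order $2^{-q}$. The stability proof
for Gauss collocation uses the drift only through the monotonicity inequality at the nodes.
Lemma \ref{lem:defect} supplies that inequality, and Lemma \ref{lem:diss} bounds its cost.

For total variation, we run the scheme on time intervals of geometrically decreasing length.
The exact diffusion, run for the remaining time, converts the mean-square error on each
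interval into a total variation error.

\subsection{Lower bound}
We add a fast rotation to an Ornstein--Uhlenbeck drift, and penalize the distance to a ball
from which a small hidden cap may have been removed. A query finds the cap with probability
about $\kappa^{-1+\delta}$. A typical orbit visits almost $\kappa$ nearly orthogonal
directions before the noise has moved it appreciably, so it does meet the cap. The invariant
law must avoid such orbits, and therefore reveals whether the cap is present.

\section{Proof section}\label{sec:proofs}
\subsection{Proof of the properties of the mollification}
\begin{proof}[Proof of Lemma \ref{lem:defect}]
Let $x=\pos(z)$ and $r^2=\int k(t-s)|x-X_s|^2ds$, so that $r\ge|x-\tilde X_t|$. The defect is
the covariance of $H_s$ and $X_s$ under the probability measure $k(t-s)\,ds$. Therefore
\[
\ip{h(x)-\tilde H_t}{x-\tilde X_t}=\int k(t-s)D(x,X_s)\,ds-\mathcal D_t\ \ge\ mr^2-\mathcal D_t .
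\]
This settles case (O). In case (K), the inner product in the lemma equals
\[
\ip{h(x)-\tilde H_t}{x-\tilde X_t}+2\ip{h(x)-\tilde H_t}{p-\tilde P_t}+\gamma^2|p-\tilde P_t|^2 .
\]
Since $|h(x)-\tilde H_t|\le Mr$, the claim follows from \eqref{eq:young}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:diss}]
We may take $s=0<t$. In case (K),
$P_t=\int_{-\infty}^te^{-\gamma^2(t-r)}(-H_r\,dr+\sqrt2\,dB_r)$, and hence
\begin{equation}\label{eq:incr}
X_t-X_0=-\int_0^tH_r\,dr+\int_0^\infty e^{-\gamma^2r}(H_{t-r}-H_{-r})\,dr+\sqrt2\int_\R g\,dB,
\end{equation}
where
$g(r)=\mathbf 1_{0<r<t}-e^{-\gamma^2(t-r)}\mathbf 1_{r<t}+e^{\gamma^2r}\mathbf 1_{r\le0}$.
In case (O) the middle term is absent and $g=\mathbf 1_{(0,t)}$. In both cases $g\ge0$ and
$\int g=t$. We take the expected inner product of each term with $H_t-H_0$.

\emph{First term.} By stationarity, $\phi(r)=\E\ip{H_r}{H_0}$ satisfies
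\[
\E\Big\langle H_t-H_0,\int_0^tH_r\,dr\Big\rangle=\int_0^t\big(\phi(t-r)-\phi(r)\big)\,dr=0 .
\]

\emph{Second term.} By Cauchy--Schwarz and stationarity, its contribution is at most
\[
\gamma^{-2}\|H_t-H_0\|^2\le\frac{M^2}{\gamma^2m}\,\E D(X_t,X_0)\le\frac19\,\E D(X_t,X_0).
\]

\emph{Third term.} Replace $dB_r$ by $dB_r+\eta g(r)e_i\,dr$, where $e_i$ is a coordinate
vector and $\eta>0$, and call the resulting solution $Z^\eta$. Monotonicity of $b$ gives
$|Z^\eta_r-Z_r|\le2\eta t$, so $|X^\eta_r-X_r|\le2\sqrt2\,\eta t$ for all $r$. By the
Cameron--Martin formula,
\[
\Big|\E\Big[h_i(X_r)\int g\,dB^i\Big]\Big|
=\lim_{\eta\downarrow0}\frac{|\E[h_i(X_r^\eta)-h_i(X_r)]|}{\eta}
\le2\sqrt2\,t\int|\nabla h_i|\,d\mu .
\]
The last step is the reverse Fatou lemma, with domination provided by Assumption \ref{A2}.
Summing over $i$ and over $r\in\{0,t\}$, the third term contributes at most $8d\bar Lt$.

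Altogether $\frac89\E D(X_t,X_0)\le8d\bar Lt$. The two consequences follow from
$\iint k(s)k(s')|s-s'|\,ds\,ds'=2\lambda/\sqrt\pi$, from Jensen's inequality, and from
$m|x-y|^2\le D(x,y)$.
\end{proof}

\subsection{Proof of contraction and of the log-Sobolev inequality}
If $E=e^{-\alpha s}Q\in\mathcal E_q$, the Gauss rule integrates $\ip{Q'}{Q}$ exactly. Thus
\begin{equation}\label{eq:energy}
e^{2\alpha\lambda}|E(\lambda)|^2-|E(0)|^2
=2\lambda\sum_i\omega_ie^{2\alpha s_i}\ip{E'(s_i)+\alpha E(s_i)}{E(s_i)} .
\end{equation}
Suppose that $E'(s_i)=-\beta_i+\rho_i$, where
$\ip{\beta_i}{E(s_i)}\ge2\alpha|E(s_i)|^2-\delta_i$ and $\delta_i\ge0$. Since
$2|\rho||E|-2\alpha|E|^2\le|\rho|^2/(2\alpha)$, we obtain
\begin{equation}\label{eq:master}
|E(\lambda)|^2\le e^{-2\alpha\lambda}|E(0)|^2
+\lambda\sum_i\omega_i\Big(2\delta_i+\frac{|\rho_i|^2}{2\alpha}\Big).
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:contr}]
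For fixed $Y(0)$, the node values $Y(s_i)$ parametrize $Y$. Apply \eqref{eq:energy} to the
difference of two such functions. It shows that the continuous map
$(Y(s_i))_i\mapsto(Y'(s_i)+b(Y(s_i)))_i$ is $\alpha$-strongly monotone for the inner product
with weights $\omega_ie^{2\alpha s_i}$. This map is therefore a bijection, and
\eqref{eq:scheme} has a unique solution. Contraction is \eqref{eq:master} with
$\delta_i=0$ and $\rho_i=0$.

Next, perturb $dB$ by $\psi\,dt$ with $\psi\in L^2(\R;\R^d)$. The forcing changes by
$\Gamma(k*\psi)$. We have $|k*\psi|^2\le k*|\psi|^2$, and
$\lambda\sum_jk(t_j+s)\le1+\lambda k(0)\le2$ for every $s$. By \eqref{eq:master}, the squared
change in $z_n$ is at most
\[
\frac{4\lambda}{2\alpha}\sum_{j<n}\sum_i\omega_i\,(k*|\psi|^2)(t_j+s_i)
\le\frac{16}{m}\int|\psi|^2 .
\]
The output depends on finitely many Wiener integrals. After orthonormalizing them, $x_n$ is a
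$\sqrt{32/m}$-Lipschitz function of a standard Gaussian vector. The Gaussian log-Sobolev
inequality, which has constant $2$, completes the proof.
\end{proof}

\section{Convergence in Wasserstein distance}
\subsection{Comparison with a mollified trajectory}
\begin{proposition}\label{prop:comp}
Let $Z$ be a process as in Section 3, with $\sup_t\|Z_t\|\le K$. Run the scheme with the
forcing $F=\tilde Z'+\tilde b$, and put $\varrho_n=\|z_n-\tilde Z_{t_n}\|$. Then
\[
\varrho_n\le\Big(e^{-2\alpha t_n}\varrho_0^2+2\lambda\sum_{j<n}e^{-2\alpha(t_n-t_{j+1})}
\sum_i\omega_i\E\mathcal D_{t_j+s_i}\Big)^{1/2}+\frac{CK2^{-q}}{m\lambda}.
\]
\end{proposition}
\begin{proof}
Fix a step $j$ and put $\Phi(s)=e^{\alpha s}\tilde Z_{t_j+s}$ on $[0,\lambda]$. The $r$-th
Hermite polynomial has Gaussian $L^2$ norm $\sqrt{r!}$, so
$\int|k^{(r)}|\le\sqrt{r!}\,\lambda^{-r}$. Since $\alpha\lambda\le1/4$, Leibniz's rule gives
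\[\|\Phi^{(r)}(s)\|\le e^{1/4}K\sqrt{r!}\,\big(5/(4\lambda)\big)^r .\]
Let $\hat\Phi$ be the polynomial of degree at most $q$ that interpolates $\Phi$ at
$0,s_1,\dots,s_q$. The divided-difference formula for the remainder yields
\[
\|(\Phi-\hat\Phi)(\lambda)\|\le\eta,\qquad \|(\Phi-\hat\Phi)'(s_i)\|\le\frac\eta\lambda,\qquad
\eta:=\frac{e^{1/4}K(5/4)^{q+1}}{\sqrt{(q+1)!}}\le CK2^{-q}.
\]
Consider $E=Y-e^{-\alpha s}\hat\Phi\in\mathcal E_q$. At $0$ and at the nodes it equals
$Y(s)-\tilde Z_{t_j+s}$. The forcing cancels from its derivative at the nodes:
\[
E'(s_i)=-\big(b(Y(s_i))-\tilde b_{t_j+s_i}\big)+e^{-\alpha s_i}(\Phi-\hat\Phi)'(s_i).
\]
By Lemma \ref{lem:defect}, inequality \eqref{eq:master} applies pathwise with
$\delta_i=\mathcal D_{t_j+s_i}$. Taking expectations,
\[
\varrho_{j+1}\le\big(e^{-2\alpha\lambda}\varrho_j^2+A_j\big)^{1/2}+\eta,\qquad
A_j=2\lambda\sum_i\omega_i\E\mathcal D_{t_j+s_i}+\frac{\eta^2}{2\alpha\lambda}.
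\]
The map $r\mapsto(e^{-2\alpha\lambda}r^2+A_j)^{1/2}$ is increasing and
$e^{-\alpha\lambda}$-Lipschitz on $[0,\infty)$. By induction,
\[
\varrho_n\le\Big(e^{-2\alpha t_n}\varrho_0^2+\sum_{j<n}e^{-2\alpha(t_n-t_{j+1})}A_j\Big)^{1/2}
+\frac{\eta}{1-e^{-\alpha\lambda}} .
\]
The terms containing $\eta$ contribute at most $C\eta/(m\lambda)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:W}]
Let $Z$ be the stationary solution. Convolving \eqref{eq:Z} with $k$ gives
$\tilde Z'+\tilde b=\Gamma\xi$, which is the forcing \eqref{eq:noise}. Apply Proposition
\ref{prop:comp} with $K=R$ and $\varrho_0\le R$. By Lemma \ref{lem:diss}, the term containing
the defects is at most $Cd\bar L\lambda/m$. The same lemma gives
$\|x_n-X_{t_n}\|\le\sqrt2\,\varrho_n+3\sqrt{d\bar L\lambda/m}$, and $X_{t_n}$ has law $\mu$.
\end{proof}

\subsection{Solving the implicit equations}
\begin{lemma}\label{lem:picard}
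Suppose that Assumption \ref{A3} holds and $\lambda\le1/(6M)$. Suppose that $\|z_n\|$,
$\lambda\|F(t)\|$ and $\lambda|h(0)|$ are at most $K$ along a run. For $0<\eta\le1/2$, one
can compute states $\hat z_n$ with $\|\hat z_n-z_n\|\le\eta K$ along the run, using
$Cq\log(q/(m\lambda\eta))$ evaluations per step.
\end{lemma}
\begin{proof}
Give vectors of node values the norm $|y|_\omega^2=\sum_i\omega_i|y_i|^2$. If $I_y$ is the
polynomial of degree less than $q$ with $I_y(c_i)=y_i$, then $|y|_\omega^2=\int_0^1|I_y|^2$.
Put $(\mathsf Ay)_i=\int_0^{c_i}I_y$. Cauchy--Schwarz and exactness of the Gauss rule give
\[
|\mathsf Ay|_\omega\le|y|_\omega,\qquad
\ip{\mathsf Ay}{y}_\omega=\frac12\Big|\int_0^1I_y\Big|^2\ge0 .
\]
Write $b(z)=Sz+b_0(z)$, with $S=0$ in case (O) and $S(u,p)=(0,\gamma^2p)$ in case (K). Then
$b_0$ is $2M$-Lipschitz, and $(I+\lambda\mathsf AS)^{-1}$ has norm at most one. In the
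unknowns $y_i=e^{\alpha s_i}Y(s_i)$, a step from a state $z$ reads
\begin{gather*}
y=(I+\lambda\mathsf AS)^{-1}\big((z,\dots,z)+\lambda\mathsf A\mathcal N(y)\big),\\
\mathcal N(y)_i=\alpha y_i+e^{\alpha s_i}\big(F(t_n+s_i)-b_0(e^{-\alpha s_i}y_i)\big).
\end{gather*}
This fixed-point map has Lipschitz constant at most $3M\lambda\le1/2$, and one application
costs $q$ evaluations. For $z=\hat z_n$, run $r$ iterations from $y=0$. The root mean square
error in $|\cdot|_\omega$ is at most $C2^{-r}(\|\hat z_n\|+K)$.

It remains to pass from the nodes to the endpoint. Let $Q$ have degree at most $q$, with
$Q(0)=0$ and $Q(c_i)=y_i$. Then $Q-I_y$ is a multiple of the $q$-th Legendre polynomial on
$[0,1]$, which has the same modulus at $0$ and $1$. Hence
$|Q(1)|\le|I_y(0)|+|I_y(1)|\le2q|y|_\omega$, by expanding $I_y$ in Legendre polynomials.
Together with Theorem \ref{th:contr}, this gives
\[
\|\hat z_{n+1}-z_{n+1}\|\le e^{-\alpha\lambda}\|\hat z_n-z_n\|+Cq2^{-r}(\|\hat z_n\|+K).
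\]
Choose $r$ so that $3Cq2^{-r}\le\eta(1-e^{-\alpha\lambda})$, and use induction on $n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:cost}(a)]
Take $\lambda=c\eps^2/M$, $q=\lceil C\ell\rceil$ and $n=\lceil C\ell/(m\lambda)\rceil$.
Theorem \ref{th:W} gives error at most $\frac\eps2\sqrt{d/m}$. Its proof also gives
$\|z_j\|\le CR$ for all $j$, and $\lambda\|F(t)\|\le2\sqrt{d\lambda}\le R$. Apply Lemma
\ref{lem:picard} with $K=CR$ and $\eta=c\eps\sqrt{d/m}/R$. Each step costs $C\ell^2$
evaluations.
\end{proof}

\section{Convergence in total variation}
In this section we work in case (O) under Assumption \ref{A3}. We write $\mathsf T_t$ for the
transition kernel of \eqref{eq:over}. We first need an estimate away from stationarity.

\begin{proposition}\label{prop:finite}
Let $X$ solve \eqref{eq:over} from a square-integrable $X_0$ independent of $B$, and put
$R_0=\|X_0-x^*\|+\sqrt{d/m}$. Let $N\ge1$, $T=N\lambda\le1/m$ and $\lambda\le1/M$. Run the
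scheme from $z_0=X_0$ with the forcing
\[F(t)=h(X_0)\int_{-\infty}^0k(t-s)\,ds+\sqrt2\int_0^\infty k(t-s)\,dB_s .\]
Then
\[\|z_N-X_T\|\le CR_0\sqrt{M\lambda}+\frac{C(R_0+|x^*|)\,2^{-q}}{m\lambda}.\]
\end{proposition}
\begin{proof}
Set $X_t=X_0$ for $t<0$. Then $F=\tilde X'+\tilde H$, so Proposition \ref{prop:comp} applies.
It\^o's formula gives $\|X_t-x^*\|\le R_0$. Thus $\|H_t\|\le G:=MR_0$, and
\begin{equation}\label{eq:mod}
\|X_t-X_s\|^2\le2G^2|t-s|^2+4d|t-s| .
\end{equation}
In particular $\|\tilde X_t-X_t\|^2\le C(G^2\lambda^2+d\lambda)$ for all $t$.

Fix $r>0$ and write $\Delta(s,r)=\E D(X_{s+r},X_s)\ge0$. For $s\ge0$, put
$I_s=\int_s^{s+r}H_t\,dt$. Then
\[\Delta(s,r)=-\frac12\frac{d}{ds}\|I_s\|^2+\sqrt2\,\E\ip{H_{s+r}}{B_{s+r}-B_s}.\]
Let $X^\circ$ be the value at time $s+r$ of the noiseless flow started from $X_s$. It is
independent of $B_{s+r}-B_s$, and monotonicity gives $\|X_{s+r}-X^\circ\|^2\le2dr$.
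Subtracting $h(X^\circ)$ from $H_{s+r}$ shows that the last term is at most $2Mdr$.
Integration by parts now gives
\[\int_0^\infty e^{-s/T}\Delta(s,r)\,ds\le\tfrac12G^2r^2+2MdrT .\]
For $s\le-r$ we have $\Delta(s,r)=0$. For $-r<s<0$ we use \eqref{eq:mod} and the Lipschitz
bound. Hence
\begin{align*}
\Psi(r)&:=\int_\R e^{-(s+r/2)/T}\Delta(s,r)\,ds\\
&\le\tfrac12G^2r^2+2MdrT+Mr\,e^{r/(2T)}(2G^2r^2+4dr).
\end{align*}

We have $k(t-s)k(t-s-r)=k_{\sqrt2\lambda}(r)\,k_{\lambda/\sqrt2}(t-s-r/2)$. Moreover, for
every $v\in\R$,
\[\lambda\sum_{j<N}k_{\lambda/\sqrt2}(t_j+s_i-v)\le Ce^{-v/T}.\]
To see this, multiply each summand by $e^{1-v/T}e^{|t_j+s_i-v|/\lambda}$, which is at least
one because $t_j+s_i\le T$ and $\lambda\le T$. It follows that
\[
\lambda\sum_{j<N}\sum_i\omega_i\E\mathcal D_{t_j+s_i}
\le C\int_0^\infty k_{\sqrt2\lambda}(r)\Psi(r)\,dr\le C(G^2\lambda^2+Md\lambda T).
\]
Each of $G^2\lambda^2$, $Md\lambda T$ and $d\lambda$ is at most $R_0^2M\lambda$. Proposition
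\ref{prop:comp} with $K=R_0+|x^*|$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:cost}(b)]
We use the smoothing inequality
\begin{equation}\label{eq:smooth}
\TV(\nu\mathsf T_t,\nu'\mathsf T_t)\le W_2(\nu,\nu')/\sqrt t .
\end{equation}
To prove it as in \cite{ATW}, drive solutions from $x$ and $y$ by the same noise. Push the
second towards the first at speed $|x-y|/t$ until they meet. By monotonicity they meet by
time $t$. Girsanov's theorem bounds the relative entropy by $|x-y|^2/(4t)$. Pinsker's
inequality and an optimal coupling of $\nu,\nu'$ give \eqref{eq:smooth}.

Put $J=\lceil C\log(\kappa d/\eps)\rceil$, $T_j=2^{-j}/m$ and
$N=\lceil C\kappa dJ^2/\eps^2\rceil$. Part (a), with accuracy $\eps/(3\sqrt d)$, provides a
sample from a law $\nu_0$ with $W_2(\nu_0,\mu)\le\frac\eps3\sqrt{T_0}$. For $j=1,\dots,J$,
apply the scheme of Proposition \ref{prop:finite} to the current sample. Use fresh noise,
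$T=T_j$, $\lambda=T_j/N$ and $q=\lceil C(\ell+\log d)\rceil$, and implement the steps by
Lemma \ref{lem:picard}. Call the resulting law $\nu_j$.

If $W_2(\nu_{j-1},\mu)\le1/\sqrt m$, then $R_0\le3\sqrt{d/m}$, and so
$R_0\sqrt{M\lambda}\le3\sqrt{\kappa dT_j/N}$. With $C(\ell+\log d)^2$ evaluations per step we
therefore obtain
\[W_2(\nu_j,\nu_{j-1}\mathsf T_{T_j})\le\frac{\eps}{3J}\sqrt{T_j}.\]
Since $\mathsf T_t$ does not increase $W_2$, the condition $W_2(\nu_j,\mu)\le1/\sqrt m$ holds
for all $j$ by induction. As $T_{j-1}=2T_j$, inequality \eqref{eq:smooth} gives
\[
\TV(\nu_J\mathsf T_{T_J},\mu)\le\TV(\nu_0\mathsf T_{T_0},\mu)
+\sum_{j=1}^J\TV(\nu_j\mathsf T_{T_j},\nu_{j-1}\mathsf T_{T_{j-1}})\le\frac{2\eps}3 .
\]
Finally, replace $\mathsf T_{T_J}$ by one Euler step. By Girsanov's theorem and
\eqref{eq:mod}, the relative entropy of the exact law with respect to the Euler law is at most
\[\frac14\int_0^{T_J}\|h(X_t)-h(X_0)\|^2dt\le C\kappa^4d\,4^{-J}.\]
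This adds at most $\eps/3$ in total variation. The $J$ runs cost $CJN(\ell+\log d)^2$
evaluations, which also bounds the cost of $\nu_0$.
\end{proof}

\section{Proof of the lower bound}
By the scaling $h\mapsto\sqrt m\,h(\sqrt m\,\cdot)$, we may take $m=1$. Put
\[
\zeta=\frac\delta{20},\quad n=\lceil2\zeta^{-2}\log\kappa\rceil,\quad \Omega=\frac\kappa6,\quad
N=\Big\lfloor\frac{\Omega}{n^2}\Big\rfloor,\quad \Lambda=\sqrt{2\log N},
\]
and $\rho=(1-5\zeta)\Lambda$. The hypotheses of Theorem \ref{th:lower} give
$\delta\ge1/\log\kappa$, so $n\le C\log^3\kappa$. For $C_0$ large, they therefore imply
\begin{equation}\label{eq:par}
2n\le d,\quad \kappa^{1-\delta/4}\le N\le\kappa,\quad
\max(40,\log\kappa)\le\Lambda^2\le\zeta^2n .
\end{equation}
They also make $N^\zeta/\Lambda$ larger than any prescribed absolute constant.

\subsection{The instances}
Choose $\varphi_1,\dots,\varphi_n\in[-\pi,\pi]$ such that
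\begin{equation}\label{eq:freq}
\frac1n\sum_{i=1}^n\cos(j\varphi_i)\le\zeta\qquad(1\le j<N).
\end{equation}
Such a choice exists. For independent uniform $\varphi_i$, Hoeffding's inequality bounds the
probability of failure by $(N-1)e^{-n\zeta^2/2}<1$. Let $A$ be the skew-symmetric matrix on
$\R^{2n}$ that generates rotation at rate $\varphi_i$ in the $i$-th coordinate plane.

Let $K_0$ be the closed centred ball of radius $\sqrt{2n}$. For
$a\in\{\pm(2n)^{-1/2}\}^{2n}$, put $K_a=K_0\cap\{x:\ip ax\le\rho\}$. Write $\Pi_K$ for the
projection onto $K$. For these $a$, and also for $a=0$, define
\[h_a(x)=x+\Omega Ax+\Omega\,(x-\Pi_{K_a}x).\]
The map $x-\Pi_Kx$ is monotone and $1$-Lipschitz. Hence $h_a$ is $1$-strongly monotone and
$\kappa$-Lipschitz, and $h_a(0)=0$. Let $\mu_a$ be its invariant law in case (O).

\begin{lemma}\label{lem:sep}
For $a\ne0$, put $\sigma=2\zeta\Lambda$ and
\[
\Xi(x)=\max_{0\le j<N}\ip a{e^{-jA}x},\qquad f_a(x)=\min\{(\Xi(x)-\rho)_+,\,\sigma\}.
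\]
Then $f_a$ is $1$-Lipschitz, $\int f_a\,d\mu_0\ge\sigma/4$ and $\int f_a\,d\mu_a\le\sigma/8$.
\end{lemma}
\begin{proof}
The Lipschitz bound holds because $|a|=1$ and $e^{-jA}$ is orthogonal.

\emph{Without the cap.} Let $x$ be standard Gaussian. The variables $\ip a{e^{-jA}x}$ are
standard Gaussian. Their correlations are at most $\zeta$, by \eqref{eq:freq} and because $a$
has the same length in every coordinate plane. By Slepian's inequality, $\Xi(x)$
stochastically dominates $\sqrt\zeta\,g_0+\sqrt{1-\zeta}\max_{1\le j\le N}g_j$, where the
$g_j$ are independent standard Gaussians. The Gaussian tail bounds give
\[
\mathbb P(\sqrt\zeta\,g_0\le-\zeta\Lambda)\le N^{-\zeta},\qquad
\mathbb P\Big(\max_{1\le j\le N}g_j\le(1-\zeta)\Lambda\Big)\le e^{-cN^\zeta/\Lambda}.
\]
So $\Xi(x)\ge(1-3\zeta)\Lambda=\rho+\sigma$ with probability at least $3/4$. Also $x\in K_0$
with probability at least $1/2$, since the median of a chi-square law is below its mean.

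The field $Ax$ is divergence-free and tangent to spheres. Thus $\mu_0$ has density
proportional to $\exp(-|x|^2/2-\Omega\operatorname{dist}(x,K_0)^2/2)$. On $K_0$ this density
is at least the standard Gaussian one. Hence $\mu_0(f_a=\sigma)\ge1/4$.

\emph{With the cap.} Let $X$ be stationary for $h_a$, and put $v(x)=x-\Pi_{K_a}x$. The set
$K_a$ contains the unit ball, so $\ip{v(x)}x\ge|v(x)|^2+|v(x)|$. It\^o's formula gives
\[\E|X_t|^2+\Omega\,\E|v(X_t)|^2+\Omega\,\E|v(X_t)|\le\E\ip{h_a(X_t)}{X_t}=2n .\]
Let $\tau=N/\Omega$, so that $n\tau\le1/n$. Variation of constants and Doob's inequality give
\[
\E\sup_{0\le t\le\tau}|X_t-e^{-\Omega tA}X_0|\le\tau(\sqrt{2n}+2n)+4\sqrt{n\tau}\le8\sqrt{n\tau}.
\]
Furthermore $\ip a{X_t}\le\rho+|v(X_t)|$, and
\[\E\max_{0\le j<N}|v(X_{j/\Omega})|\le(2nN/\Omega)^{1/2}=\sqrt{2n\tau}.\]
Combining these bounds with \eqref{eq:par},
\[\E(\Xi(X_0)-\rho)_+\le10\sqrt{n\tau}\le10\zeta/\Lambda\le\sigma/8 .\qedhere\]
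\end{proof}

\subsection{Indistinguishability}
\begin{proof}[Proof of Theorem \ref{th:lower}]
\emph{One block.} First work in dimension $2n$, and let $a$ be a uniformly random sign vector
as above. If $\ip a{\Pi_{K_0}x}\le\rho$, then $\Pi_{K_a}x=\Pi_{K_0}x$ and $h_a(x)=h_0(x)$.
For fixed $x$, Hoeffding's inequality shows that this fails with probability at most
$e^{-\rho^2/2}\le N^{-(1-\delta/2)}$.

Run the algorithm on $h_0$ and on $h_a$ with the same internal randomness. The queries of the
first run do not depend on $a$. The two runs therefore differ with probability at most
\[\kappa^{1-\delta}N^{-(1-\delta/2)}\le\kappa^{-\delta/4}\le1/32 .\]
Let $\nu_0$ and $\nu_a$ be the output laws. Since $0\le f_a\le\sigma$, Lemma \ref{lem:sep}
gives
\[
\E_a\Big[\Big|\int f_a\,d(\nu_0-\mu_0)\Big|+\Big|\int f_a\,d(\nu_a-\mu_a)\Big|\Big]
\ge\frac\sigma8-\frac\sigma{32}.
\]
Consider the random instance that equals $h_0$ or $h_a$, each with probability $1/2$. On this
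instance, the expected error is at least $3/64$ in total variation and at least $3\sigma/64$
in $W_1$.

\emph{Dimension $d$.} Form $\lfloor d/(2n)\rfloor\ge d/(4n)$ blocks, each carrying an
independent copy of this random instance. Use the drift $x$ on the remaining coordinates. The
resulting field belongs to $\mathcal H$, and its invariant law is the product of the laws on
the blocks. Conditionally on the instances in all other blocks, the algorithm is an algorithm
for a single block with the same number of queries. So the bounds above hold for every block.

One block gives the total variation claim, as $3/64>1/25$. The squared $W_2$ error dominates
the sum of the squared $W_1$ errors of the blocks. Its expectation is therefore at least
\[\frac d{4n}\Big(\frac{3\sigma}{64}\Big)^2\ge c\,\delta^4d .\]
This proves the Wasserstein claim in case (O), for $C_0$ large.

\emph{Case (K).} Let $(U,P)$ and $X^{\rm o}$ be the stationary solutions in cases (K) and (O),
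with the same $h$ and the same Brownian motion. Then
\[\frac d{dt}(U-X^{\rm o})=-\big(h(U)-h(X^{\rm o})\big)+\big(h(U)-h(U-P)\big).\]
Strong monotonicity gives $\|U_0-X_0^{\rm o}\|\le\kappa\|P_0\|$. By \eqref{eq:mom}, the two
targets are within $W_2$ distance $(1+\kappa)\sqrt{3d}/\gamma\le4\kappa\sqrt d/\gamma$. Under
the stated condition on $\gamma$, this is at most $\delta^2\sqrt d/(2C_0)$. The triangle
inequality completes the proof.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AC} J.~M. Altschuler and S. Chewi. Shifted composition III: local error framework
for KL divergence. arXiv:2412.17997, 2024.
\bibitem{ATW} M. Arnaudon, A. Thalmaier and F.-Y. Wang. Harnack inequality and heat kernel
estimates on manifolds with curvature unbounded below. \emph{Bull. Sci. Math.} 130, 2006.
\bibitem{BSS} R.~S. Burachik, C.~A. Sagastiz\'abal and B.~F. Svaiter.
$\varepsilon$-enlargements of maximal monotone operators: theory and applications. In
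\emph{Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods}, Kluwer,
1999.
\bibitem{Butcher} J.~C. Butcher. A stability property of implicit Runge--Kutta methods.
\emph{BIT} 15, 1975.
\bibitem{CDLLN} S. Chewi, J. de Dios Pont, J. Li, C. Lu and S. Narayanan. Query lower bounds
for log-concave sampling. arXiv:2304.02599, 2023.
\bibitem{DMM} A. Durmus, S. Majewski and B. Miasojedow. Analysis of Langevin Monte Carlo via
convex optimization. \emph{J. Mach. Learn. Res.} 20, 2019.
\bibitem{FSU} R. Frank, J. Schneid and C.~W. Ueberhuber. The concept of B-convergence.
\emph{SIAM J. Numer. Anal.} 18, 1981.
\bibitem{HZ} Y. He and C. Zhang. On the query complexity of sampling from non-log-concave
distributions. arXiv:2502.06200, 2025.
\bibitem{JS} T. Johnston and S. Sabanis. A strongly monotonic polygonal Euler scheme.
\emph{J. Complexity} 80, 2024.
\bibitem{Lawson} J.~D. Lawson. Generalized Runge--Kutta processes for stable systems with
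large Lipschitz constants. \emph{SIAM J. Numer. Anal.} 4, 1967.
\bibitem{LV} L. Lov\'asz and S. Vempala. The geometry of logconcave functions and sampling
algorithms. \emph{Random Structures Algorithms} 30, 2007.
\bibitem{LL} J. Lu and Y. Luo. Windowed thinning and query complexity for the bouncy particle
and Zigzag samplers. arXiv:2607.28413, 2026.
\bibitem{Luthi} H.-J. L\"uthi. On the solution of variational inequalities by the ellipsoid
method. \emph{Math. Oper. Res.} 10, 1985.
\bibitem{LM} I. Lytras and P. Mertikopoulos. Contractive kinetic Langevin samplers beyond
global Lipschitz continuity. arXiv preprint, September 2025.
\bibitem{LN} I. Lytras and A. Ntousis. Error estimates for tamed Euler and Randomized Euler
schemes for SDEs with locally Lipschitz drift with applications to non-logconcave sampling
and optimization. arXiv:2605.24937, 2026.
\bibitem{MMS} M.~B. Majka, A. Mijatovi\'c and {\L}. Szpruch. Nonasymptotic bounds for
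sampling algorithms without log-concavity. \emph{Ann. Appl. Probab.} 30, 2020.
\bibitem{NY} A.~S. Nemirovski and D.~B. Yudin. \emph{Problem Complexity and Method Efficiency
in Optimization}. Wiley, 1983.
\bibitem{pEuler} \emph{Strongly monotone polygonal Euler schemes: asymptotic and MLMC
analysis}. arXiv:2612.29010, 2026.
\bibitem{Tseng} P. Tseng. On linear convergence of iterative methods for the variational
inequality problem. \emph{J. Comput. Appl. Math.} 60, 1995.
\bibitem{WZ} E. Wong and M. Zakai. On the convergence of ordinary integrals to stochastic
integrals. \emph{Ann. Math. Statist.} 36, 1965.
\end{thebibliography}
\end{document}
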